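\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exe}{Example}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\title{The Markov Property of Generalized Ornstein-Uhlenbeck Type Processes with L\'evy Noise: Rigidity, Memory and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Stein, Lopes and Medino proved, for Brownian noise and a Gaussian initial condition, that a generalized Ornstein-Uhlenbeck type process is Markov only if its memory kernel is exponential. We prove a stronger statement for every non-deterministic real L\'evy noise and every independent initial condition, with no moment assumption. If the kernel is differentiable or locally absolutely continuous, and if at one positive time finitely many observations predict the future as well as the whole past does, then the kernel is exponential. When first moments exist, the Chapman-Kolmogorov equation through one positive time has the same consequence. For locally absolutely continuous kernels and noise with a Gaussian component, we determine all sets of observation times that suffice for prediction. If the kernel is also analytic and there is no Gaussian component, a convergent sequence of times suffices. Finally, the characterization fails just below Lipschitz regularity. For a Baire generic kernel in a H\"older ball of any order less than one, the process started at zero is Markov under Poisson noise and under a generic L\'evy noise, although the kernel is not exponential.
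\end{abstract}

\section{Introduction}

This paper asks how much of its past a generalized Ornstein-Uhlenbeck type process remembers. These processes were studied by Stein, Lopes and Medino \cite{SLM}. We work with the following version of their definition.

\begin{df} \emph{GOU Type Process}

A \emph{memory kernel} is a continuous function $\rho:[0,\infty)\to\R$ with $\rho(0)=1$. Let $L$ be a real L\'evy process and let $V_0$ be a real random variable independent of $L$. The \emph{GOU type process} with these data is
\begin{equation}\label{gou}
V(t)=V_0\rho(t)+I(t),\qquad I(t)=\int_0^t\rho(t-s)\,dL(s),\qquad t\ge0 .
\end{equation}
The kernel is \emph{exponential} if $\rho(t)=e^{-\theta t}$ for some $\theta\in\R$.
\end{df}

We write $(G,\beta,\tau)$ for the generating triplet of $L$, where $G$ is the Gaussian variance and $\tau$ the L\'evy measure, and $\E[e^{izL(t)}]=e^{t\psi(z)}$. The noise is \emph{non-deterministic} if $G>0$ or $\tau\ne0$.

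The kernels in \cite{SLM} solve an equation $\rho'(t)=-\int_0^t\rho\,d\mu_t$ motivated by the generalized Langevin equation, so they are differentiable. Theorem 2.3 of \cite{SLM} says that $V$ is Markov if and only if $\rho$ is exponential. It assumes that $L$ is a Brownian motion, that $V_0$ is centered Gaussian and that $\rho$ has no zeros; a further sign condition gives $\theta\ge0$. Its proof uses the covariance criterion for Gaussian Markov processes, which does not apply to the stable and Poisson noises considered elsewhere in that paper. This is the theorem we improve. We do so in terms of the following notion, in which $\V_S=\sigma(V(s);\,s\in S)$.

\begin{df} \emph{Sufficient Set of Times}

A set $S\subset[0,t]$ is \emph{sufficient at $t$} if
\[
\E[\phi(V(u))\mid \V_{[0,t]}]=\E[\phi(V(u))\mid\V_S]\quad\mbox{a.s.}
\]
for all $u>t$ and all bounded Borel functions $\phi$. The process is \emph{Markov} if $\{t\}$ is sufficient at $t$ for every $t\geq 0$. Time homogeneity is not required.
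\end{df}

The link between the Markov property and exponential kernels goes back to Doob \cite{Doob} in the stationary Gaussian case. Stable Markov processes were studied in \cite{ACS}. Friesen, Gerhold and Wiedermann consider stochastic Volterra equations driven by Brownian motion. In \cite{FGW1} they show, for affine equations under non-degeneracy conditions, that the time-homogeneous Markov property requires an exponential kernel. In \cite{FGW2} they disprove the Markov property for a broad class of kernels, and remark that their method can be adapted to jumps. They allow state-dependent coefficients and unbounded kernels, which we do not treat.

The closest work with jumps that we know is due to Schmidt \cite[Proposition 2.4]{Schmidt}. For compound Poisson noise, he states that the Markov property is equivalent to an exponential kernel among all c\`adl\`ag kernels whose range contains an interval $(0,\varepsilon]$. His idea of reducing the problem to an additive functional equation also underlies our Lemma \ref{rigid}. The statement itself needs a further hypothesis, as Example \ref{exS} shows.

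The paper is organized as follows. Section 2 contains the main result, Theorem \ref{main}: for any non-deterministic L\'evy noise, any $V_0$, and any differentiable or locally absolutely continuous kernel that is not exponential, no finite set is sufficient at any positive time. Theorem \ref{CK} shows that, when first moments exist, the Chapman-Kolmogorov equation already implies the Markov property. Section 3 deals with infinite sets, for locally absolutely continuous kernels. Theorem \ref{gauss} finds all sufficient sets when $G>0$, and Theorem \ref{jump} produces a sufficient convergent sequence when $G=0$ and $\rho$ is analytic. Section 4 shows that H\"older continuity cannot replace the regularity assumption of Theorem \ref{main}. Section 5 gives examples and Section 6 concludes.

\section{GOU Type Processes Driven by L\'evy Noise}

All $\sigma$-fields are completed, and $\F_t=\sigma(V_0,L(s);\,s\le t)$. Lebesgue measure is denoted by $|\cdot|$, and $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. A measure on $\R^p$ is \emph{non-singular} if its absolutely continuous part is not zero. We use the same word for a random vector with such a law.

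\begin{thm}\label{main}
Let $L$ be non-deterministic, and assume at least one of the following conditions:
\begin{itemize}
\item[(A)] $\rho$ is locally absolutely continuous, or differentiable at every point of $(0,\infty)$;
\item[(B)] $\tau$ is non-singular, or $-\mathrm{Re}\,\psi(z)/\log|z|\to\infty$ as $|z|\to\infty$.
\end{itemize}
Then the following statements are equivalent:
\begin{itemize}
\item[(i)] $\rho$ is exponential;
\item[(ii)] $V$ is Markov;
\item[(iii)] for some $t>0$, some finite set is sufficient at $t$.
\end{itemize}
\end{thm}

Condition (A) covers all kernels of \cite{SLM} and puts no restriction on the noise. Condition (B) puts no restriction on the kernel. Its second alternative is the Hartman-Wintner condition, which holds whenever $G>0$.

We prepare the proof with three lemmas and a proposition. For $0\le t\le u$, let
\begin{equation}\label{Y}
Y_t(u)=V_0\rho(u)+\int_0^t\rho(u-s)\,dL(s).
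\end{equation}
Then $V(u)-Y_t(u)$ is independent of $\F_t$ and has the law of $I(u-t)$. For bounded Borel $g$ we have
\begin{equation}\label{cf}
\E\Big[\exp\Big(i\int_0^tg\,dL\Big)\Big]=\exp\int_0^t\psi(g(s))\,ds .
\end{equation}
In particular, $V(t)$ and $Y_t(u)$ are continuous in probability in their time arguments.

We use two classical theorems. By Titchmarsh's convolution theorem \cite{Titchmarsh} and $\rho(0)=1$, if $m\in L^1[0,t]$ and $\rho*m=0$ on $[0,t]$, then $m=0$ a.e. (See \cite{Cherny} for an earlier use with moving averages.) By the Lusin-Souslin theorem \cite[Corollary 15.2]{Kechris}, an injective Borel map between standard Borel spaces has a Borel range and a Borel inverse.

\begin{lema}\label{pred}
We have $\V_{[0,t]}=\F_t$. A set $S\subset[0,t]$ is sufficient at $t$ if and only if $Y_t(u)$ is $\V_S$-measurable for every $u>t$.
\end{lema}

\begin{proof}
Clearly $\V_{[0,t]}\subset\F_t$, and $V_0$ and $I(s)$, $s\le t$, are $\V_{[0,t]}$-measurable. Let $0<a\le t$. The sum $\frac an\sum_{k=1}^nI(ka/n)$ equals $\int_0^ag_n\,dL$, where
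\[
g_n(s)=\frac an\sum_{k\le n:\ ka/n\ge s}\rho(ka/n-s)\longrightarrow\int_0^{a-s}\rho(x)\,dx
\]
uniformly on $[0,a]$. Integrating by parts in the limit, we get
\begin{equation}\label{riemann}
\frac an\sum_{k=1}^nI(ka/n)\longrightarrow(\rho*L)(a)\quad\mbox{in probability}.
\end{equation}
So $\rho*L$ is a $\V_{[0,t]}$-measurable element of $C[0,t]$. The map $m\mapsto\rho*m$ from $L^1[0,t]$ to $C[0,t]$ is continuous and injective. Hence $L$ is a $\V_{[0,t]}$-measurable element of $L^1[0,t]$. Since $L(s)=\lim_n n\int_{s-1/n}^sL(x)\,dx$ a.s.\ for $0<s\le t$, the first claim follows.

Now $\E[\phi(V(u))\mid\F_t]$ is a Borel function of $Y_t(u)$, which gives the ``if'' part. For the converse, note that
\begin{equation}\label{chi}
\E[\arctan V(u)\mid\F_t]=\chi(Y_t(u)),\qquad\chi(y)=\E[\arctan(y+I(u-t))],
\end{equation}
and that $\chi$ is bounded, continuous and strictly increasing.
\end{proof}

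The next lemma records two standard ways of perturbing the noise; see \cite{DLS} for the general method.

\begin{lema}\label{shift}
Let $t>0$, let $g:[0,t]\to\R^m$ be bounded and Borel, and let $W=V_0g(0)+\int_0^tg\,dL$. The law of $W+w$ is absolutely continuous with respect to that of $W$ in each of the following cases.
\begin{itemize}
\item[(a)] $G>0$ and $w=\int_0^tg(s)k(s)\,ds$ with $k\in L^2[0,t]$.
\item[(b)] $w=\sum_{i=1}^nZ_ig(T_i)$, where $\delta>0$ satisfies $\tau(|y|>\delta)>0$, each $Z_i$ has the normalized restriction of $\tau$ to $\{|y|>\delta\}$ as its law, each $T_i$ is uniform on $[0,t]$, and these variables are independent of one another and of $(V_0,L)$.
\end{itemize}
\end{lema}

\begin{proof}
Case (a) is the Cameron-Martin theorem applied to the Brownian part of $L$. In case (b), split off the jumps of $L$ of modulus greater than $\delta$. This writes the law of $W$ as $\sum_{j\ge0}p_j\,\nu*\eta^{*j}$, where $\nu$ is a probability measure, $\eta$ is the law of $Z_1g(T_1)$, and the $p_j$ are Poisson weights. All $p_j$ are positive, and the law of $W+w$ is $\sum_{j\ge0}p_j\,\nu*\eta^{*(j+n)}$.
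\end{proof}

The following automatic continuity argument, in the tradition of Steinhaus, takes the place of the covariance computation.

\begin{lema}\label{rigid}
Let $X$ be a non-singular random vector in $\R^p$ and let $f:\R^p\to\R$ be Borel. Let $\mathcal M$ be a non-empty family of probability measures on $\R^p\times\R$, closed under convolution. Suppose that, for each $\eta\in\mathcal M$ and $\eta$-almost every $(a,b)$,
\[
f(X+a)=f(X)+b\quad\mbox{a.s.}
\]
Then there is $c\in\R^p$ such that every $\eta\in\mathcal M$ is carried by $\{(a,b):b=c\cdot a\}$.
\end{lema}

\begin{proof}
Choose a bounded Borel set $A$ with $|A|>0$ on which the absolutely continuous part of the law of $X$ has a positive density. Let $\Gamma$ be the set of $(a,b)$ such that $f(x+a)=f(x)+b$ for a.e.\ $x\in A$. By Lusin's theorem, $a\mapsto f(\cdot+a)$ is continuous for convergence in measure on $A$. So $\Gamma$ is closed, and therefore it contains
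\[
\Sigma=\bigcup_{\eta\in\mathcal M}\operatorname{supp}\eta .
\]
The set $\Sigma$ is closed under addition, so $H=\Sigma-\Sigma$ is a group.

Take $(a,b)=(a',b')-(a'',b'')$ with both terms in $\Sigma$. For a.e.\ $x\in A\cap(A-a)$,
\[
f(x)+b'=f(x+a')=f\big((x+a)+a''\big)=f(x+a)+b'',
\]
that is, $f(x+a)-f(x)=b$. Now let $(a_n,b_n)\in H$ and $a_n\to0$. Then $|A\cap(A-a_n)|\to|A|$, while $f(\cdot+a_n)-f\to0$ in measure on $A$. This forces $b_n\to0$.

Consequently $H$ is the graph of a uniformly continuous additive function on a subgroup of $\R^p$. The function extends continuously and additively to the closure of that subgroup. A closed subgroup of $\R^p$ has the form
\[
\R v_1+\dots+\R v_k+\Z v_{k+1}+\dots+\Z v_m
\]
with linearly independent $v_1,\dots,v_m$ \cite[Chapter VII, \S1]{Bourbaki}. Choose a linear form that agrees with our function at each $v_j$. By additivity and continuity, the two agree on the whole subgroup. Since $\Sigma\subset H$, the lemma follows.
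\end{proof}

\begin{prop}\label{nonsing}
Let $L$ be non-deterministic and let $0<t_1<\dots<t_p=t$. If $X=(V(t_1),\dots,V(t_p))$ is non-singular and $\{t_1,\dots,t_p\}$ is sufficient at $t$, then $\rho$ is exponential.
\end{prop}

\begin{proof}
Fix $h>0$ and $u=t+h$. By Lemma \ref{pred}, $Y_t(u)=f(X)$ a.s.\ for a Borel function $f$. Put
\begin{equation}\label{g}
g(s)=\big(\rho(t_1-s)\mathbf 1_{s\le t_1},\dots,\rho(t_p-s)\mathbf 1_{s\le t_p},\ \rho(u-s)\big),\qquad0\le s\le t .
\end{equation}
The vector $W$ of Lemma \ref{shift} is $(X,Y_t(u))$. It lies on the graph of $f$ a.s., and hence so does $W+w$. If $G>0$, apply Lemma \ref{rigid} to the Dirac masses at the vectors $w$ of case (a). Otherwise $\tau\ne0$, and we apply it to the laws of the sums $w$ of case (b), $n\ge1$. Since $k$ is arbitrary in the first case and $Z_1\ne0$ in the second, we obtain $c\in\R^p$ with
\[
\rho(u-s)=\sum_{j=1}^pc_j\,\rho(t_j-s)\mathbf 1_{s\le t_j}\quad\mbox{for a.e. }s\in[0,t].
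\]
The left side is continuous. The right side is continuous except for a jump of size $-c_j$ at each $t_j$ with $j<p$. Thus $c_j=0$ for $j<p$, the identity holds for all $s$, and $s=t$ gives $c_p=\rho(h)$. We have proved that
\[
\rho(x+h)=\rho(x)\rho(h),\qquad 0\le x\le t,\quad h\ge0 .
\]
By iteration, $\rho(nx+h)=\rho(x)^n\rho(h)=\rho(nx)\rho(h)$, so the equation holds for all $x,h\ge0$. Its continuous solutions with $\rho(0)=1$ are exponential.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under (i), $Y_t(u)=e^{-\theta(u-t)}V(t)$, which gives (ii). Clearly (ii) implies (iii). Assume (iii).

\emph{Step 1: removing the initial condition.} Enlarging the sufficient set, we write it as $0=t_0<t_1<\dots<t_p=t$. For each $u>t$, $Y_t(u)$ is a.s.\ a Borel function of $(V_0,I(t_1),\dots,I(t_p))$. By independence and Fubini's theorem, this identity remains true with $V_0$ replaced by a suitable constant. So $\int_0^t\rho(u-s)\,dL(s)$ is a.s.\ a Borel function of $X=(I(t_1),\dots,I(t_p))$. We may therefore assume that $V_0=0$ and that $\{t_1,\dots,t_p\}$ is sufficient at $t$.

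\emph{Step 2: the main case.} Suppose that
\begin{equation}\label{H}
I(\varepsilon)\mbox{ is non-singular for every }\varepsilon>0 .
\end{equation}
The variable $\xi_j=I(t_j)-Y_{t_{j-1}}(t_j)$ is then non-singular and independent of $\F_{t_{j-1}}$. Choose a Borel set $B_j$ on which its law is absolutely continuous and has positive mass. The events $\Omega_j=\{\xi_1\in B_1,\dots,\xi_j\in B_j\}$ have positive probability.

We claim that on $\Omega_j$ the law of $X_j=(I(t_1),\dots,I(t_j))$ is absolutely continuous. This is clear for $j=1$. Let $j>1$ and let $N\subset\R^j$ be a Borel null set. By Fubini's theorem and induction, a.s.\ on $\Omega_{j-1}$ the section of $N$ over $X_{j-1}$ is null. Conditioning on $\F_{t_{j-1}}$ gives $\mathbb P(\Omega_j\cap\{X_j\in N\})=0$, as claimed. So $X$ is non-singular, and Proposition \ref{nonsing} gives (i).

\emph{Step 3: checking \eqref{H}.} Under the Hartman-Wintner condition, \eqref{cf} shows that the characteristic function of $I(\varepsilon)$ decays faster than any power, because $\mathrm{Re}\,\psi\le0$ and $\rho\ge1/2$ near $0$. So \eqref{H} holds. If that condition fails, then $G=0$ and $\tau\ne0$, which we assume from now on.

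Apply Lemma \ref{shift}(b) on $[0,\varepsilon]$. The law of $I(\varepsilon)+Z_1\rho(\varepsilon-T_1)$ is absolutely continuous with respect to that of $I(\varepsilon)$. So it is enough that $Z_1\rho(\varepsilon-T_1)$ be non-singular. Its two factors are independent and each is non-zero with positive probability, so it is enough that one of them be non-singular.

If $\tau$ is non-singular, so is $Z_1$ for small $\delta$. Otherwise (A) holds. If $\rho$ is not constant on $[0,\varepsilon]$, then the set $D\subset(0,\varepsilon)$ where $\rho'$ exists and is non-zero has positive measure. (For everywhere differentiable functions, this follows from \cite[Theorem 7.21]{Rudin}.) By \cite[Theorem 1]{SV}, a function that is differentiable at the points of a set and maps it to a null set has derivative zero a.e.\ on that set. So $|D\cap\rho^{-1}(N)|=0$ for every null set $N$, and $\rho(\varepsilon-T_1)$ is non-singular.

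\emph{Step 4: the remaining case.} We are left with $\tau\ne0$ and $\rho=1$ on some interval $[0,\varepsilon]$. We may take $0<\varepsilon<t-t_{p-1}$. Fix $u=t+h$ with $h>0$, write $Y_t(u)=f(X)$, and apply Lemma \ref{shift}(b) with $n=1$ and $g$ as in \eqref{g}. Almost surely on $\{T_1>t-\varepsilon\}$,
\[
\rho(u-T_1)=\frac{f\big(X+(0,\dots,0,Z_1)\big)-f(X)}{Z_1}.
\]
The right side is independent of $T_1$. By Fubini's theorem and continuity, $\rho$ is constant on $[h,h+\varepsilon]$. As $h>0$ is arbitrary, $\rho\equiv1$.
\end{proof}

\begin{rmk}\label{singular}
Proposition \ref{nonsing} needs neither (A) nor (B). With $p=1$, it shows that a Markov GOU type process with non-deterministic noise and a non-exponential kernel has a singular law at every $t>0$. In particular, if $V_0$ is non-singular, for example Gaussian with positive variance, then (i) and (ii) are equivalent for every memory kernel and every non-deterministic L\'evy noise.
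\end{rmk}

For general processes the Chapman-Kolmogorov equation is weaker than the Markov property \cite{Feller}. For GOU type processes with a finite mean it is not.

\begin{thm}\label{CK}
Let $\rho$ be any memory kernel, let $\E|V_0|+\E|L(1)|<\infty$, and fix $t>0$. Suppose that
\begin{equation}\label{ck}
\E[\phi(V(u))\mid V(s)]=\E\big[\E[\phi(V(u))\mid V(t)]\,\big|\,V(s)\big]\quad\mbox{a.s.}
\end{equation}
for all $0\le s<t<u$ and all bounded Borel $\phi$. Then $\{t\}$ is sufficient at $t$. If the hypotheses of Theorem \ref{main} also hold, $\rho$ is exponential.
\end{thm}

\begin{proof}
Fix $u>t$, let $Y=Y_t(u)$, and take $\chi$ from \eqref{chi}. The variable $F=\chi(Y)-\E[\chi(Y)\mid V(t)]$ is bounded. By \eqref{ck} with $\phi=\arctan$, we have $\E[F\mid V(s)]=0$ for all $s\in[0,t]$. Hence $\E[FV_0]=0$ and $\E[FI(s)]=0$ for these $s$.

The noise is the sum of a square integrable martingale and a process of integrable variation on $[0,t]$. Therefore
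\begin{equation}\label{L1}
\E\Big|\int_0^tg\,dL\Big|\le C_t\sup|g| .
\end{equation}
So \eqref{riemann} holds in $L^1$, and the continuous function $m(s)=\E[FL(s)]$ satisfies $\rho*m=0$ on $[0,t]$. Titchmarsh's theorem gives $m=0$ on $[0,t]$. Approximating $\rho(u-\cdot)$ uniformly by step functions and using \eqref{L1}, we get $\E[FY]=0$.

Let $\pi$ be the conditional law of $Y$ given $V(t)$. Then
\[
0=2\,\E[FY]=\E\iint(y-y')\big(\chi(y)-\chi(y')\big)\,\pi(dy)\,\pi(dy').
\]
The integrand is positive for $y\ne y'$, so $\pi$ is a.s.\ a Dirac mass. Thus $Y$ is a function of $V(t)$, and Lemma \ref{pred} applies.
\end{proof}

\section{GOU Type Processes with and without a Gaussian Component}

In this section $\rho$ is locally absolutely continuous on $[0,\infty)$. Theorem \ref{main} is the same for all non-deterministic noises. We now show that for infinite sets of times the answer depends on whether $G>0$.

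Let $\kappa\in L^1_{\rm loc}[0,\infty)$ be the unique solution of the resolvent equation $\kappa+\rho'+\kappa*\rho'=0$ \cite[Theorem 2.3.1]{GLS}. The maps $f\mapsto f+\rho'*f$ and $f\mapsto f+\kappa*f$ are inverse to each other. Integration by parts in \eqref{gou} gives a c\`adl\`ag version of $V$ with
\begin{equation}\label{gle}
V=(V_0+L)+\rho'*(V_0+L),\qquad V+\kappa*V=V_0+L .
\end{equation}
The second identity is the integrated generalized Langevin equation. Define the \emph{memory length}
\[
r=\inf\{a\ge0:\ \kappa\mbox{ is a.e.\ constant on }(a,\infty)\}\in[0,\infty].
\]
Since $\rho+\kappa*\rho=1$, we have $r=0$ exactly when $\rho$ is exponential. If $\kappa(x)=\gamma([0,x])$ for a non-zero friction measure $\gamma$, then $r=\sup\operatorname{supp}\gamma$.

The ``if'' part of the next theorem is the familiar Markov property of the segments of a delay equation; see for instance \cite{RRG}. For stationary Gaussian processes, related questions belong to the theory of splitting fields \cite{DM}.

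\begin{thm}\label{gauss}
Let $\rho$ be locally absolutely continuous, $G>0$ and $t>0$. A set $S\subset[0,t]$ is sufficient at $t$ if and only if its closure contains $[(t-r)^+,t]$. The ``if'' part also holds when $G=0$.
\end{thm}

\begin{proof}
Let $y(h)=Y_t(t+h)$. Apply the second identity in \eqref{gle} to the noise stopped at $t$, and subtract its value at $t$ from its value at $t+h$. This gives
\[
y(h)+(\kappa*y)(h)=V(t)-M(h),\qquad M(h)=\int_0^t\big(\kappa(x+h)-\kappa(x)\big)V(t-x)\,dx .
\]
Both $y$ and $M$ are continuous, $M(0)=0$, and the operator on the left is invertible. By Lemma \ref{pred}, $S$ is sufficient if and only if $V(t)$ and all $M(h)$ are $\V_S$-measurable. The integrand of $M(h)$ vanishes for a.e.\ $x>r$, and $\V_S=\V_{\overline S}$ by continuity in probability. This proves the ``if'' part.

Now let $G>0$ and let $S$ be sufficient. Take $\varphi\in C_c^\infty(0,\infty)$ vanishing on $S$. The function $\ell=\varphi+\kappa*\varphi$ is $C^1$ and $\ell(0)=0$. Replacing $L$ by $L+\ell$ in \eqref{gle} replaces $V$ by $V+\varphi$. By the Cameron-Martin theorem, $V$ and $V+\varphi$ have equivalent laws on $[0,t]$.

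Each of $V(t)$ and $M(h)$ is a.s.\ a Borel function of countably many values $V(s)$, $s\in S$. The same identity holds a.s.\ for $V+\varphi$, whose values on $S$ are those of $V$. Subtracting, we find
\[
\varphi(t)=0,\qquad\int_0^t\big(\kappa(x+h)-\kappa(x)\big)\varphi(t-x)\,dx=0\quad\mbox{for all }h>0 .
\]
Since $\varphi$ is arbitrary, the first identity shows that $t\in\overline S$. Suppose that $0\le a<b\le t$ and that $S$ misses $(t-b,t-a)$. The second identity shows that, for each $h>0$, $\kappa(x+h)=\kappa(x)$ for a.e.\ $x\in(a,b)$. By Fubini's theorem, $\kappa$ is a.e.\ constant on $(x,\infty)$ for a.e.\ $x\in(a,b)$. Hence $r\le a$. So $S$ meets every open subinterval of $((t-r)^+,t)$.
\end{proof}

Without a Gaussian component, the noise can be read from the jumps of $V$ and subtracted. A related recovery of the jump history from an interval of observations, for fractional L\'evy processes of finite activity, appears in \cite[Theorem 20.23]{Zhao}.

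\begin{thm}\label{jump}
Let $G=0$, and let $\rho$ be locally absolutely continuous on $[0,\infty)$ and real analytic on $(0,\infty)$. Then $[a,t]$ is sufficient at $t$ whenever $0<a<t$. Moreover, for every $t>0$ there is a sequence increasing to $t$ whose terms form a sufficient set at $t$.
\end{thm}

\begin{proof}
By \eqref{gle}, $V$ and $L$ have the same jumps. Since $G=0$, the L\'evy-It\^o decomposition shows that the increments of $L$ within $[a,t]$ are $\V_{[a,t]}$-measurable. Hence so is
\[
Y_a(u)=V(u)-\int_a^u\rho(u-s)\,dL(s),\qquad a<u<t .
\]
For all $u>a$ we have
\[
Y_a(u)=V_0\rho(u)+\rho(u-a)L(a)+\int_0^a\rho'(u-s)L(s)\,ds .
\]
On each compact subinterval of $(a,\infty)$, this function of $u$ extends holomorphically to a non-random complex neighborhood. So any of its values is obtained from its restriction to $(a,t)$ by finitely many successive Taylor expansions at non-random points, and is $\V_{[a,t]}$-measurable. The same then holds for $Y_t(u)=Y_a(u)+\int_a^t\rho(u-s)\,dL(s)$, $u>t$. This proves the first claim.

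Let $0<b_0<b_1<\cdots$ increase to $t$, and let $(u_j)$ be dense in $(t,\infty)$. By the first claim, $Y_{b_n}(u_j)$ is $\V_{[b_{n-1},b_n]}$-measurable. So there are a finite non-empty set $S_n\subset[b_{n-1},b_n]$ and $\V_{S_n}$-measurable variables $\zeta_{n,j}$ with
\[
\E\big[\,|Y_{b_n}(u_j)-\zeta_{n,j}|\wedge1\big]<1/n,\qquad j\le n .
\]
The set $S=\bigcup_nS_n$ can be listed as a sequence increasing to $t$. Since $\zeta_{n,j}\to Y_t(u_j)$ in probability, each $Y_t(u_j)$ is $\V_S$-measurable. By continuity in probability, so is each $Y_t(u)$.
\end{proof}

\section{GOU Type Processes with a Non-Lipschitz Memory Kernel}

Theorem \ref{main} applies to every Lipschitz kernel. We now show that it fails under any weaker modulus of continuity. The reason is that a single real number can encode all the past jumps.

\begin{df} \emph{Free Memory Kernel}

A memory kernel $\rho$ is \emph{free} if there is a Borel set $E\subset[0,\infty)$ with null complement such that $P(\rho(x_1),\dots,\rho(x_m))\ne0$ for all $m\geq1$, all distinct $x_1,\dots,x_m\in E$ and all non-zero polynomials $P$ with integer coefficients.
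\end{df}

An exponential kernel is not free: there is $x>0$ with $x,2x\in E$, and $\rho(2x)=\rho(x)^2$.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $\omega(0)=0$. Let $\K_\omega$ be the set of memory kernels with $|\rho(x)-\rho(x')|\le\omega(|x-x'|)$ for all $x,x'$, and let $\K_\omega^\downarrow$ consist of its non-increasing members. Both spaces are compact and metrizable for locally uniform convergence. The next proof adapts the constructions of large algebraically independent sets by von Neumann \cite{vN} and Mycielski \cite{Mycielski}.

\begin{thm}\label{free}
If $\omega(x)/x\to\infty$ as $x\downarrow0$, then the free kernels contain a dense $G_\delta$ subset of $\K_\omega$ and a dense $G_\delta$ subset of $\K_\omega^\downarrow$.
\end{thm}

\begin{proof}
We treat both spaces at once. List the non-zero integer polynomials as $P_1,P_2,\dots$, where $P_i$ has $m_i$ variables. Let $U_n$ be the set of kernels in the space for which there is a finite family of disjoint compact intervals in $[0,n]$ with the following two properties.
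\begin{itemize}
\item Each interval has length at most $1/n$, and their total length is at least $n-2^{-n}$.
\item $P_i(\rho(x_1),\dots,\rho(x_{m_i}))\ne0$ whenever $i\le n$ and $x_1,\dots,x_{m_i}$ lie in pairwise different intervals of the family.
\end{itemize}
By compactness, $U_n$ is open. Suppose that $\rho\in\bigcap_nU_n$, and let $E_n$ be the union of the $n$th family. By the Borel-Cantelli lemma, $E=\liminf_nE_n$ has null complement. Finitely many distinct points of $E$ lie in different intervals of the $n$th family for all large $n$. So $\rho$ is free. By Baire's theorem, it remains to show that $U_n$ is dense.

Given $\rho$ in the space, $0<\lambda<1$ and $b>0$, set
\[
\rho_1(x)=1+\frac\lambda b\int_0^b\big(\rho(x+y)-\rho(y)\big)\,dy .
\]
This kernel has modulus $\lambda\omega$ and is Lipschitz with constant $\Lambda=\omega(b)/b$. It is non-increasing if $\rho$ is, and it tends to $\rho$ as $\lambda\uparrow1$ and $b\downarrow0$. It suffices to approximate $\rho_1$ by members of $U_n$.

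Put $q=2^{-n}/n$ and $\delta=1/N$, where $N\ge n$ is an integer. Let $J_k=[(k-1+q)\delta,k\delta]$ for $k\ge1$. The intervals $J_1,\dots,J_{nN}$ have the first property above. Let $\Theta$ be the continuous function with $\Theta(0)=0$ that equals $k\delta$ on each $J_k$ and is affine on the gaps. It has Lipschitz constant $1/q$, and $|\Theta(x)-x|\le\delta$.

Starting from $e_0=0$, choose successively
\[
e_k\in\Big(e_{k-1}-\frac{q\delta}{nN},\ e_{k-1}\Big),\qquad1\le k\le nN,
\]
so that the numbers $\rho_1(k\delta)+e_k$ are algebraically independent over $\Q$. Only countably many values are excluded at each step. Let $e$ be the continuous function with $e(0)=0$ that equals $e_k$ on $J_k$ for $k\le nN$, is affine on the gaps, and is constant on $[n,\infty)$. It is non-increasing and $1$-Lipschitz, and $|e|\le\delta$.

The kernel $\rho_2=\rho_1\circ\Theta+e$ has the second property above, and it is non-increasing if $\rho_1$ is. The difference $d=\rho_2-\rho_1$ satisfies $|d|\le(\Lambda+1)\delta$. It is Lipschitz with constant $\Lambda'=\Lambda/q+\Lambda+1$, which does not depend on $N$. Choose $x_0>0$ with $\Lambda'x\le(1-\lambda)\omega(x)$ on $[0,x_0]$. For large $N$ we have $2(\Lambda+1)\delta\le(1-\lambda)\omega(x_0)$. Then $d$ has modulus $(1-\lambda)\omega$, so $\rho_2$ has modulus $\omega$ and belongs to $U_n$. Finally, $\rho_2\to\rho_1$ uniformly as $N\to\infty$.
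\end{proof}

We identify a L\'evy noise with the law of $L(1)$. The set $\mathcal I$ of infinitely divisible laws on $\R$ is weakly closed, and is therefore a Polish space. Convergence in $\mathcal I$ is equivalent to locally uniform convergence of the exponents $\psi$ \cite[Lemmas 7.7 and 7.8]{Sato}.

\begin{thm}\label{generic}
Let $\rho$ be a free kernel and let $V_0=0$.
\begin{itemize}
\item[(i)] If $L$ is a compound Poisson process with countably many jump sizes, then $\sigma(V(t))=\F_t$ for every $t$. The process $V$ is Markov, and its transition probabilities can be chosen to depend on time only through the lag.
\item[(ii)] The noises for which $V$ is Markov form a dense $G_\delta$ subset of $\mathcal I$.
\item[(iii)] For a dense $G_\delta$ set of noises, $V$ is Markov and $\int_{|y|\le1}|y|^\alpha\,\tau(dy)=\infty$ for every $\alpha<2$.
\end{itemize}
\end{thm}

\begin{proof}
\textit{(i)} Let $\mathbb K$ be the countable field generated by the jump sizes. Extend $\rho(E)$ to a transcendence basis $B$ of $\R$ over $\Q$. There is a countable $B_0\subset B$ such that every element of $\mathbb K$ is algebraic over $\Q(B_0)$. Then $B\setminus B_0$ is algebraically independent over $\mathbb K$. As $\rho$ is injective on $E$, the set $E'=E\setminus\rho^{-1}(B_0)$ is Borel with null complement, and the family $(\rho(x))_{x\in E'}$ is linearly independent over $\mathbb K$.

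Consider the standard Borel space of finite, possibly empty, lists $(x_i,y_i)_{i\le m}$ with $x_1<\dots<x_m$ in $E'$ and $y_i\in\mathbb K\setminus\{0\}$. The map that sends a list to $\sum_iy_i\rho(x_i)$ is Borel and injective, so it has a Borel inverse. For fixed $t$, the ages $t-s$ and sizes $\Delta L(s)$ of the jumps up to time $t$ a.s.\ form such a list, and its image is $V(t)$. Hence $\sigma(V(t))=\F_t$. Moreover,
\[
Y_t(t+h)=\sum_iy_i\rho(x_i+h)=f_h(V(t))\quad\mbox{a.s.}
\]
for a Borel function $f_h$ that does not depend on $t$. The law of $f_h(v)+I(h)$ is then a transition probability from $v$ over the lag $h$.

\textit{(ii)} For $\mu\in\mathcal I$ and $0\le t\le u$, let
\[
D(\mu,t,u)=\inf_{f\in C_b(\R)}\E_\mu\big[\big(\arctan Y_t(u)-f(V(t))\big)^2\big].
\]
Bounded continuous functions are dense in $L^2$ of the law of $V(t)$. So $D(\mu,t,u)=0$ if and only if $Y_t(u)$ is $\sigma(V(t))$-measurable. By \eqref{cf}, the law of $(V(t),Y_t(u))$ is weakly continuous in $(\mu,t,u)$. Thus $D$ is an infimum of continuous functions and is upper semicontinuous. By compactness, the sets
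\[
O_n=\{\mu:\ D(\mu,t,u)<1/n\mbox{ whenever }0\le t\le u\le n\}
\]
are open. By Lemma \ref{pred}, $\bigcap_nO_n$ is exactly the set of noises for which $V$ is Markov. Compound Poisson laws are dense in $\mathcal I$ \cite[Corollary 8.8]{Sato}, and their jump laws can be approximated by finitely supported ones. So (i) gives density.

\textit{(iii)} Let $O_n'$ be the set of noises with $|\psi(z)|>z^{2-1/n}$ for some $z>n$. It is open, and it is dense because it contains all noises with $G>0$. Take a noise in the dense $G_\delta$ set $\bigcap_n(O_n\cap O_n')$. Since $V$ is Markov and $\rho$ is not exponential, Theorem \ref{main} gives $G=0$. If the integral in (iii) were finite for some $\alpha<2$, it would be finite for some $\alpha\in[1,2)$. The L\'evy-Khintchine formula and the bound $|e^{iv}-1-iv|\le2|v|^\alpha$ would then give $|\psi(z)|\le Cz^\alpha$ for $z\ge1$. This contradicts membership of $O_n'$ for large $n$.
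\end{proof}

\section{Examples}

The first two examples apply Sections 2 and 3. The last two show limits of Theorem \ref{main}.

\begin{exe} \emph{Cosine, Quadratic and Airy Processes}

The kernels $\cos(at)$ and $e^{-at^2}$, with $a>0$, and the Airy kernel of \cite[Section 4]{SLM} are entire and not exponential. For an entire kernel, the series $\kappa=\sum_{n\ge1}(-\rho')^{*n}$ converges locally uniformly in the complex plane. So $\kappa$ is entire, and it is constant on a half-line only if it is constant. Hence $r=\infty$ in all three cases. For the cosine kernel, $\kappa(x)=a^2x$.

For every non-deterministic L\'evy noise and every $t>0$, no finite set is sufficient at $t$. If $G>0$, the sufficient sets are exactly the dense subsets of $[0,t]$. If $G=0$, as for Poisson noise or $\alpha$-stable noise with $0<\alpha<2$, some sequence increasing to $t$ is sufficient. So finite sets cannot be replaced by convergent sequences in Theorem \ref{main}.
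\end{exe}

\begin{exe} \emph{Friction with One Delay}

Let $\kappa=\theta+\theta'\mathbf 1_{[d,\infty)}$ with $\theta'\ne0$ and $d>0$. Then $r=d$. If $G>0$ and $t\ge d$, the window $[t-d,t]$ is the smallest closed set that is sufficient at $t$, whatever the jumps of the noise.
\end{exe}

\begin{exe}\label{exS} \emph{A Markov Shot Noise with a Non-Exponential Kernel}

Take $\omega(x)=x^\alpha$ with $0<\alpha<1$. The set of $\rho\in\K_\omega^\downarrow$ with $\rho(2)<0$ is open and contains $1-x^\alpha$. By Theorem \ref{free}, it contains a free kernel. This kernel is monotone, $\alpha$-H\"older and not exponential, and its range contains $(0,1]$. By Theorem \ref{generic}, the shot noise $V(t)=\sum_{s_i\le t}\rho(t-s_i)$ built on a Poisson process $(s_i)$ on $(0,\infty)$ is Markov.

So \cite[Proposition 2.4]{Schmidt} does not hold in its stated generality. The argument there passes from an almost sure identity for values of the kernel to an identity that holds Lebesgue almost everywhere. In this example the values of the kernel have a singular law. Theorem \ref{main} shows that the conclusion does hold for memory kernels satisfying (A).
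\end{exe}

\begin{exe} \emph{Two Dimensions}

Theorem \ref{main} does not extend to matrix kernels without a further hypothesis. Let $N_1,N_2$ be independent Poisson processes, $L=(N_1+\sqrt2N_2,\,N_2)$, $V_0=0$ and $\rho(t)=\operatorname{diag}(1,1+t)$. Then
\[
V(t)=\Big(N_1(t)+\sqrt2N_2(t),\ N_2(t)+\int_0^tN_2(s)\,ds\Big)
\]
is an injective function of the Markov process $(N_1(t),N_2(t),\int_0^tN_2(s)\,ds)$. So $V$ is Markov, although $\rho$ is a polynomial and not a matrix exponential.
\end{exe}

\section{Conclusions}

For the kernels of \cite{SLM}, the characterization of the Markov property needs neither Gaussian noise nor any condition on the law of $V_0$. Under any non-deterministic L\'evy noise, a non-exponential kernel makes every finite set of observations insufficient at every positive time. Theorem \ref{jump} shows that finiteness matters, and Section 4 shows that the regularity of the kernel matters. By Remark \ref{singular}, every non-exponential Markov example with non-deterministic noise must have singular marginal laws at positive times.

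We have not determined exactly which noises exclude non-exponential Markov kernels among all continuous kernels; condition (B) is sufficient, while unbounded variation is not, by Theorem \ref{generic}(iii). We also do not know whether Theorem \ref{CK} holds without first moments.

\end{document}
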